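# On the Necessity of the MIA Gap Between Private GANs and Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that, at equal differential privacy (DP) budgets, diffusion models are more exposed to membership inference attacks (MIAs) than GANs. We prove that the model type can force such a gap, for all architectures and all efficient training algorithms, if and only if public-key encryption exists.

Assuming public-key encryption, we construct for every $\varepsilon$ a task on which both kinds of model can be learned accurately, in polynomial time, with $(\varepsilon,\delta)$-DP. No attack on the generator has more than negligible advantage. Against every efficiently trained accurate diffusion model, one black-box attack has advantage arbitrarily close to $\tanh(\varepsilon/4)$, the most that the budget permits on i.i.d. data. Under a lattice assumption, there are also distributions with private generators for which no polynomial amount of data makes private diffusion training feasible. Conversely, we turn any gap of this kind into a public-key encryption scheme, even when avoiding the leakage costs only an inverse-polynomial amount of denoising loss.

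## 1 Introduction

GANs and diffusion models are both trained on sensitive data under DP, usually with DP-SGD (Abadi et al. 2016). Their privacy is then reported as a pair $(\varepsilon,\delta)$, regardless of which model is released.

Sebag et al. (2025) questioned this practice. On MNIST, at matched budgets, their attacks were close to chance against GANs and did better against diffusion models. They attributed the difference to the model type and supported this view with stability bounds. Both of their bounds are upper bounds, so they do not show that a diffusion model must leak. A different network, optimizer or defense might remove the effect. *Can an accurate diffusion model be forced to reveal membership when an accurate GAN need not?*

We answer this question with three results.

* **The gap can be maximal at every budget** (Theorem 1). Private training succeeds for both model types. The generator leaks negligibly, while every accurate diffusion model leaks almost as much as an $(\varepsilon,\delta)$-DP algorithm possibly can. The leakage grows linearly with the reduction in denoising loss.
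* **More data need not help** (Theorem 2). Private generation and non-private denoising can both be easy, while private denoising is infeasible at every polynomial sample size.
* **Every such gap yields public-key encryption** (Theorem 3). The assumption of Theorem 1 is therefore necessary.

The mechanism is that generating a record may require only encryption, whereas denoising it requires decryption. We spread shares of the decryption keys over the population. Every key that a training set can reconstruct is labeled by a set correlated with its members, and queries to the denoiser reveal one such label. We tune this correlation so that randomized response is just able to select a reconstructible key privately.

The tasks are artificial, and we do not claim that they explain the MNIST measurements. Theorem 3 shows, however, that cryptographic hardness is present in every example of an intrinsic gap, as defined in Section 4.2.

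## 2 Background and Related Work

**Notations.** All objects are indexed by a security parameter $\kappa$, and statements concern large $\kappa$. We write $\mathrm{negl}$ for $\kappa^{-\omega(1)}$. The algorithms we construct are randomized and run in polynomial time. *Efficient* means computable by randomized circuits of polynomial size; all lower bounds and security notions refer to this class. An *inverse polynomial* is a polynomial-time computable function with values in $[1/\mathrm{poly}(\kappa),1]$. Real numbers are rounded to polynomially many bits, and we omit the resulting exponentially small errors.

A *task* consists of a polynomial sample size $n$ and a polynomial-time procedure that draws a sampling circuit for a distribution $P$ on $[-1,1]^d$. A learner receives only $S\sim P^n$. Its performance is averaged over $P$, $S$ and its coins. We compare distributions by
$$\Delta(P,Q)=\inf_{X\sim P,\ X'\sim Q}\mathbb E\min\{1,\|X-X'\|_2\},$$
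where the infimum is over couplings. This is at most the total variation distance $\mathrm{TV}$, and at most the Wasserstein distance $W_1$.

### 2.1 Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$ for every event $E$, whenever $S'$ is obtained from $S$ by replacing one record.

Our privacy guarantees cover all datasets, including malformed ones, which are parsed by a fixed rule. We use composition, post-processing and the Laplace and Gaussian mechanisms (Dwork and Roth 2014). We also need a form of propose-test-release (Dwork and Lei 2009).

**Lemma 1 (Stable release).** Suppose each candidate output has an integer score that changes by at most $2$ when a record is replaced, and that on every dataset at most one score is positive. Let $w$ be the maximum of $0$ and all scores. Release the top candidate if
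$$w>0\quad\text{and}\quad w+\mathrm{Lap}(2/\eta)>2+(2/\eta)\ln(1/\delta),$$
and release $\bot$ otherwise. This mechanism is $(\eta,\delta)$-DP.

*Proof.* If $w\le2$ on two neighboring datasets, both give $\bot$ with probability at least $1-\delta$. Otherwise the same candidate has positive score on both, and the output is a post-processing of the Laplace mechanism. ∎

### 2.2 Differentially Private GANs and Diffusion Models

**GANs.** The object released by a GAN is its generator. Accordingly, a *generator learner* outputs a circuit $G$ from random bits to $[-1,1]^d$. We also write $G$ for its output distribution.

**Diffusion models.** A *diffusion learner* outputs a circuit $D(y,\sigma)\in[-1,1]^d$, the denoiser. Fix a polynomial-time samplable distribution $\pi$ on $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$, independent of $\kappa$. The loss of $D$ is
$$R_P(D)=\frac1d\,\mathbb E\,\|D(X+\sigma Z,\sigma)-X\|_2^2,\qquad X\sim P,\quad \sigma\sim\pi,\quad Z\sim\mathcal N(0,I).$$
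This covers the weighted objectives $\mathbb E\,\lambda(\sigma)\|\epsilon_\theta-Z\|^2$ considered by Sebag et al. (2025). Put $D=y-\sigma\epsilon_\theta$, absorb $\lambda(\sigma)/\sigma^2$ into $\pi$, and note that clipping $D$ to the cube only lowers the loss.

Let $R_0\in(0,1)$ be the least possible loss when $X$ is uniform on $\{\pm1\}^d$. It does not depend on $d$, and it is attained by the data-free rule $\tanh(y_i/\sigma^2)$. The *gain* of $D$ is
$$\rho(D)=\max\{0,\,1-R_P(D)/R_0\}.$$

Sample quality alone cannot distinguish the two model types, because a denoiser can be made to steer toward the output of any generator (Montanari and Vu 2025). We therefore judge diffusion models by their loss. Those that we construct also produce accurate samples.

Kearns et al. (1994) distinguished learning a generator from learning an evaluator. Song (2024) and Montanari and Vu (2025) give distributions whose scores are hard to learn or compute. Those obstacles arise without any privacy constraint, whereas our tasks have efficient diffusion learners. For smooth distributions in fixed dimension, Gao et al. (2026) show that private diffusion models are nearly minimax optimal among all private estimators.

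### 2.3 Membership Inference Attacks

**Definition 2 (Advantage; Yeom et al. 2018).** An attack receives a model and a candidate record, and accepts or rejects. Its TPR is its acceptance probability on a uniformly chosen training record. Its FPR is its acceptance probability on a fresh draw from $P$. Its advantage is $\mathrm{ADV}=\mathrm{TPR}-\mathrm{FPR}$.

The following bounded-range argument (compare Durfee and Rogers 2019) gives the ceiling against which we measure leakage. Let
$$\varphi_\varepsilon(p)=\frac{e^\varepsilon p}{1-p+e^\varepsilon p}.$$

**Property 1 (Ceiling on leakage).** Every attack on an $(\varepsilon,\delta)$-DP learner, even one that knows $P$, satisfies $\mathrm{TPR}\le\varphi_\varepsilon(\mathrm{FPR})+\delta$. In particular, $\mathrm{ADV}\le\tanh(\varepsilon/4)+\delta$.

*Proof.* See Appendix A.

Audits show that the guarantee of a particular algorithm can be tight on adversarial datasets (Nasr et al. 2021). Lower bounds on memorization apply to all accurate algorithms (Brown et al. 2021; Attias et al. 2024; Feldman, Lyu, and Talwar 2026). They are information-theoretic, so by Property 3 below they cannot separate denoisers from accurate generators.

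### 2.4 Traitor Tracing

Public-key encryption (PKE) means encryption secure against chosen-plaintext attacks, with negligible decryption error. It implies pseudorandom generators of any polynomial stretch (Håstad et al. 1999).

Traitor tracing identifies a key used to build a decryption device (Chor, Fiat, and Naor 1994). Our attack uses the standard method of disabling recipients one at a time (see Boneh, Sahai, and Waters 2006). The idea of deriving privacy lower bounds from tracing is due to Dwork et al. (2009), and Bun and Zhandry (2016) developed it for classification. Ullman and Vadhan (2011) showed that synthetic data can be harder to release privately than query answers.

These are the closest precedents, and they show that certain private computations are infeasible. In Theorem 1 the private computation is feasible, and we determine how much every efficient solution must leak. Moreover, synthetic data is here the easier output.

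## 3 Tracing-Based Analysis of MIA Risk in DP GANs and DP Diffusion Models

We first identify two situations in which no gap can occur. We then state the main theorem, construct the task, and analyze each model type on it.

### 3.1 Linking Generators to Denoisers

**Property 2 (Transfer of the loss).** For every denoiser, $|R_P(D)-R_Q(D)|\le C_0\,\Delta(P,Q)$, where $C_0=4+2/\sigma_{\min}$.

**Property 3 (Distillation).** Let $G$ be the output of a generator learner.

1. The Bayes denoiser of $G$ has loss on $P$ within $2C_0\Delta(G,P)$ of the optimum.
2. Training a diffusion learner on $n$ samples of $G$ instead of $P$ changes its expected loss by at most $4n\,\mathbb E\,\mathrm{TV}(G,P)$.

Both denoisers are post-processings of $G$. They inherit its DP guarantee and any bound on the advantage of all attacks.

*Proof.* See Appendix A.

A gap must therefore be computational, and the generator cannot be exact in total variation. There is also no gap in the opposite direction, since a diffusion model together with its sampler is a generator.

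### 3.2 A Maximal Gap at Every Privacy Budget

**Theorem 1.** Assume that PKE exists. Fix $\varepsilon,c>0$ and $0<p<q<\varphi_\varepsilon(p)<1$. There is a task with the following properties.

**(a)** A polynomial-time $(o(1),\mathrm{negl})$-DP generator learner achieves $\Delta(G,P)\le2^{-\kappa}$ except with negligible probability. Every attack on it has negligible advantage, even an unbounded one that knows $P$ and reads the circuit $G$.

**(b)** A polynomial-time $(\varepsilon,n^{-c})$-DP diffusion learner achieves $\mathbb E R_P(D)=o(1)$. Under the deterministic Euler sampler, its samples have a law $Q$ with $\mathbb E\Delta(Q,P)=o(1)$.

**(c)** There is one polynomial-time attack, which sees only the candidate record and makes black-box queries to $D$, with the following guarantee. For every efficient diffusion learner, private or not, there is $f\ge\mathbb E\rho(D)-o(1)$ such that
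$$\mathrm{TPR}\ge qf-\mathrm{negl},\qquad \mathrm{FPR}\le pf.$$
In particular, $\mathrm{ADV}\ge(q-p)\,\mathbb E\rho(D)-o(1)$.

Thus every point strictly between the diagonal and the ceiling of Property 1 can be forced on all accurate diffusion models. This includes points with small FPR.

Take $p=1/(1+e^{\varepsilon/2})$ and $q$ close to $1-p$. Up to an arbitrarily small constant, the least advantage achievable at expected gain $x$ is then
$$x\,\tanh(\varepsilon/4).$$
Part (c) gives the lower bound. For the upper bound, run the learner of (b) with probability $x$, output the data-free rule otherwise, and apply Property 1.

If identity-based encryption exists, the generator in (a) can be trained adversarially, with DP-SGD applied to the discriminator (Appendix D).

### 3.3 Construction of the Task

**Parameters.** The condition $q<\varphi_\varepsilon(p)$ says that $q(1-p)/(p(1-q))<e^\varepsilon$. We may therefore choose $0<p'<p$ and $q<q'<1$ such that
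$$\varepsilon_0:=\ln\frac{q'(1-p')}{p'(1-q')}<\varepsilon.$$
Choose an integer $\Lambda$ so large that
$$p'+1/\Lambda<p,\qquad q'\Lambda(1-e^{-1/\Lambda})=q+3\beta\quad\text{with }\beta>0.$$
Let $M\ge\kappa$ be a polynomial, and let $C$ be a large constant fixed below. Put
$$k=\lceil C\ln\kappa\rceil,\qquad N=\Lambda k,\qquad t=\lceil qk\rceil,\qquad n=Mk.$$
There are $M$ *groups*, each with $N$ *slots*. List the subsets of $[N]$ of size at most $pN$ as $O_1,\dots,O_L$. Their number $L\le2^N$ is polynomial in $\kappa$.

**Keys.** For every $(g,i)\in[M]\times[L]$, draw an independent key pair $(pk_{g,i},sk_{g,i})$. Let $pk$ be the list of public keys. Work in a binary field large enough to contain the secret keys, and identify $[N]$ with distinct nonzero elements. Following Shamir (1979), draw a uniform polynomial $F_{g,i}$ of degree less than $t$ with $F_{g,i}(0)=sk_{g,i}$. Any $t-1$ of its values on $[N]$ are jointly uniform and independent of the keys.

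**Records.** Draw independently and uniformly an *address* $(g,j)\in[M]\times[N]$, a group $h\in[M]$ and a seed $s\in\{0,1\}^\kappa$. The record has three blocks.

* The *header* encodes $\big(pk,\ g,\ j,\ h,\ (\mathrm{Enc}(pk_{h,i},s))_{i\le L}\big)$. Each bit is written as $\pm1$ and repeated $\kappa$ times.
* The *texture* is $\mathrm{PRG}(s)\in\{\pm1\}^m$.
* The *hint* holds the bits of the shares $(F_{g,i}(j))_{i:\,j\in O_i}$, written as $\pm\xi$ with $\xi=2^{-\kappa}/d$. It is padded with zeros to a fixed length that exceeds the number of random bits used to draw the first two blocks.

We take $m$ to be $\kappa$ times the combined length of the header and the hint, so that $d/m=1+1/\kappa$. This defines $P$.

Let $G_{pk}$ draw the first two blocks in the same way and set the hint to zero. It needs only $pk$, and $\Delta(G_{pk},P)\le2^{-\kappa}$.

A slot $j$ of group $g$ is *occupied* if some training record has address $(g,j)$. The pair $(g,i)$ is *unlocked* if at least $t$ slots of $O_i$ are occupied in group $g$.

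### 3.4 Model-Specific Bounds

**Lemma 2 (DP-GANs).** Part (a) of Theorem 1 holds.

*Proof.* Score a candidate for $pk$ by the number of records that contain it minus the number that do not. Apply Lemma 1 with $\eta=\kappa^{-1/2}$ and $\delta=e^{-\kappa^{1/4}}$, and output the corresponding generator. On data from $P$, the true $pk$ has score $n\ge\kappa$, while the threshold is $2+2\kappa^{3/4}$. The output is therefore $G_{pk}$ except with negligible probability. Given $P$, this circuit does not depend on $S$, so it gives no attack any advantage. ∎

**Lemma 3 (DP-diffusion models).** Part (b) of Theorem 1 holds.

*Proof.* Put $\eta=(\varepsilon-\varepsilon_0)/3$ and $\delta'=n^{-c}/3$.

*Selecting a key.* For each group $g$, form $T_g\subseteq[N]$ by randomized response (Warner 1965). Include each occupied slot with probability $q'$ and each other slot with probability $p'$, independently. Replacing a record vacates at most one slot and occupies at most one. The likelihood ratio of $(T_g)_g$ is thus at most
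$$\frac{q'}{p'}\cdot\frac{1-p'}{1-q'}=e^{\varepsilon_0}.$$
If $|T_g|>pN$, skip the group. Otherwise $T_g=O_i$ for some $i$.

*Releasing it.* Every record with address $(g,j)$, $j\in O_i$, reports a value for $F_{g,i}(j)$. For a polynomial $F$ of degree less than $t$, let $a(F)$ count the slots $j$ at which some report equals $F(j)$. Let $e(F)$ count the records whose report disagrees with $F$. Give $F$ the score
$$a(F)-e(F)-(t-1).$$
Replacing a record changes this score by at most $2$.

Distinct polynomials $F,F'$ agree on at most $t-1$ slots. Hence $e(F')\ge a(F)-(t-1)$, and symmetrically. Their scores sum to at most zero, so at most one score is positive.

If $F$ has positive score, then $a(F)\ge t$ and $e(F)<N$. There are then at most $2N$ distinct reported slot–value pairs, and $F$ interpolates $t$ of them. It can be found by trying at most $2^{2N}=\mathrm{poly}(\kappa)$ subsets.

Apply Lemma 1 with parameters $(\eta,\delta')$ and retain $F(0)$. Also release $pk$ as in Lemma 2. Given the sets $T_g$, a replacement affects at most two groups. The total privacy cost is therefore at most $(\varepsilon_0+3\eta,\,3\delta')=(\varepsilon,n^{-c})$.

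*Most groups obtain a key.* Let $S\sim P^n$ and fix $g$. Each slot is occupied with probability at least $1-e^{-1/\Lambda}$. The number of occupied slots in $T_g$ thus has mean at least $(q+3\beta)k$. Also $\mathbb E|T_g|\le p'N+k=(p'+1/\Lambda)N$.

Occupancy indicators are negatively correlated, so both counts have variance at most $N=O(k)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $|T_g|\le pN$ and the true polynomial has score at least $2\beta k$. Since $\ln n\le2\ln M$, we can fix $C$ so that the threshold $2+(2/\eta)\ln(1/\delta')$ is at most $\beta k$. The key is then released with probability $1-o(1)$.

*The denoiser.* Put $\sigma_*=\kappa^{1/4}$. For $\sigma\le\sigma_*$, the circuit $D(y,\sigma)$ decodes each header bit as the sign of the sum of its copies. If it holds a key for group $h$, it decrypts $s$ and returns the decoded header, $\mathrm{PRG}(s)$ and a zero hint. Otherwise it returns zero.

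Each bit is decoded incorrectly with probability at most $e^{-\sqrt\kappa/8}$, even if the signal is scaled by a factor in $[1/2,1]$. Since $\sigma_{\max}\le\sigma_*$ and most groups have a key, $\mathbb E R_P(D)=o(1)$.

For $\sigma>\sigma_*$, the circuit runs $G_{pk}$ with the signs of the hint block of $y$ as its random bits. This adapts the steering idea of Montanari and Vu (2025). At these levels, the squared error per coordinate in predicting $Z$ is at most $4/\sigma_*^2=o(1)$.

*The samples.* The Euler sampler (Karras et al. 2022) uses polynomially many decreasing levels $\sigma_r$ ending at $0$, and we take $\sigma_0\ge2\sigma_*$. It starts from $y_0=\sigma_0z$ with $z\sim\mathcal N(0,I)$ and iterates
$$y_{r+1}=D(y_r,\sigma_r)+\frac{\sigma_{r+1}}{\sigma_r}\big(y_r-D(y_r,\sigma_r)\big).$$
Let $x$ be the output of $G_{pk}$ on the signs of the hint block of $z$. As long as $D$ returns $x$, induction gives
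$$y_r=(1-\sigma_r/\sigma_0)\,x+\sigma_rz.$$
Above $\sigma_*$, the circuit does return $x$, because the hint block of $y_r$ keeps its signs. At or below $\sigma_*$, the signal is scaled by at least $1/2$, and the header block of $z$ is independent of $x$. So $D$ returns $x$ unless decoding or decryption fails or the key is missing. The sampler therefore outputs $x\sim G_{pk}$ with probability $1-o(1)$. ∎

**Lemma 4 (All diffusion models).** Part (c) of Theorem 1 holds.

*Proof.* For $h\in[M]$ and $0\le i\le L$, let $Q_{h,i}$ be $G_{pk}$ with the group $h$ fixed and the first $i$ ciphertexts replaced by encryptions of $0^\kappa$. Let $v_{h,i}\in[0,4]$ be the mean squared error of $D$ per texture coordinate on noisy samples of $Q_{h,i}$. Given $pk$ and queries to $D$, these numbers can be estimated to any inverse-polynomial accuracy, with negligible failure probability.

Put $\tau=1/(\kappa L)$. We claim that, except with negligible probability, both of the following hold:

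1. $v_{h,i}-v_{h,i-1}<\tau/2$ whenever $(h,i)$ is not unlocked.
2. $v_{h,L}\ge R_0-1/\kappa$ for every $h$.

*Proof of Claim 1.* Otherwise some fixed pair $(h,i)$ violates the claim with non-negligible probability $\mu$. We attack the encryption scheme.

Use the challenge public key as $pk_{h,i}$, generate all other keys, and draw the $n$ addresses. If $(h,i)$ is unlocked, guess at random. Otherwise $S$ contains at most $t-1$ distinct shares of $F_{h,i}$, which we may draw uniformly. We can thus simulate $S$ exactly and run the learner.

Estimate $v_{h,i}-v_{h,i-1}$ within $\tau/8$, and guess at random if the estimate is below $3\tau/8$. If we continue, the true difference is at least $\tau/4$. Draw a fresh seed $s$ and request an encryption of either $s$ or $0^\kappa$. Complete it to a sample of $Q_{h,i-1}$ or $Q_{h,i}$, respectively. Add noise, apply $D$, and output $1$ with probability one quarter of the texture error. The distinguishing advantage is at least $\mu\tau/16-\mathrm{negl}$, a contradiction.

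*Proof of Claim 2.* Under $Q_{h,L}$, the header is independent of $s$. If the texture were uniform, every denoiser would have texture error at least $R_0$.

Suppose the claim fails for a fixed $h$ with non-negligible probability $\mu$. A distinguisher for the PRG generates $P$, $S$ and $D$ itself and estimates $v_{h,L}$ within $1/(4\kappa)$. It guesses at random unless the estimate is at most $R_0-3/(4\kappa)$. In that case it uses its challenge string as the texture and proceeds as above. Its advantage is at least $\mu/(8\kappa)-\mathrm{negl}$, again a contradiction.

*The attack.* Read $pk$ from the candidate and estimate every difference $v_{h,i}-v_{h,i-1}$ within $\tau/4$. Call a group $h$ *traced* if one of its estimates is at least $3\tau/4$, and let $i(h)$ be the first such index. Accept a candidate with address $(g,j)$ exactly when $g$ is traced and $j\in O_{i(g)}$.

Let $f$ be the expected fraction of traced groups. The tracing depends on the candidate only through $pk$, which is common to all records. A fresh address is uniform and $|O_i|\le pN$, so $\mathrm{FPR}\le pf$.

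By Claim 1, the pair $(h,i(h))$ is unlocked for every traced $h$. Each traced group therefore contains at least $t\ge qk$ accepted training records. Since $n=Mk$, we get $\mathrm{TPR}\ge qf-\mathrm{negl}$.

It remains to bound $f$. In an untraced group, all $L$ differences are below $\tau$, so Claim 2 gives $v_{h,0}\ge R_0-2/\kappa$. By Property 2,
$$\frac1M\sum_hv_{h,0}\le\frac dm\,R_{G_{pk}}(D)\le R_P(D)+O(1/\kappa).$$
The untraced fraction is thus at most $R_P(D)/R_0+o(1)$. Hence $f\ge\mathbb E\rho(D)-o(1)$. ∎

Lemmas 2–4 prove Theorem 1.

**Why the diffusion model leaks.** The generator needs only $pk$, which is determined by the population. The denoiser needs a secret key, and which keys are available depends on who was sampled. Obfuscating the network does not conceal the choice, since the attack uses only its answers.

The proof of Lemma 4 uses little that is specific to Gaussian noise. It applies equally, with $R_0=1$, to autoregressive models that predict each coordinate from the preceding ones under squared loss.

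## 4 Extent and Origin of the Gap

### 4.1 Arbitrarily Many Training Records

A constant advantage can always be diluted by collecting more records and training on a random subset. The failure of DP itself can persist at every polynomial sample size.

We use *unbounded traitor tracing with embedded identities*. Such a scheme has a public encryption key, and a master key that issues a decryption key $sk_u$ for any $u\in\{0,1\}^\kappa$. Its guarantee is as follows, for every polynomial $n$ and constant $a>0$. Suppose an efficient adversary receives the public key and at most $n$ decryption keys, and outputs two messages and a circuit. Except with negligible probability, if the circuit distinguishes encryptions of the two messages with advantage at least $a$, then a tracing algorithm outputs the identity of one of those keys. The tracer receives a tracing key, $n$, $a$, the messages and the circuit.

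Such schemes exist under learning with errors with subexponential parameters (Goyal, Koppula, and Waters 2019; Kim and Wu 2020).

**Theorem 2.** Assume that such a scheme exists, and let $\alpha=o(1)$ be any inverse polynomial. There is a polynomial-time samplable family of distributions $P$ on $\{-1,0,1\}^d$ with the following properties.

**(a)** From $\kappa$ records, a polynomial-time $(o(1),\mathrm{negl})$-DP generator learner achieves $\mathrm{TV}(G,P)\le\alpha$ except with negligible probability. Every attack on it has negligible advantage.

**(b)** A polynomial-time non-private diffusion learner has expected loss $o(1)$ whenever $n\alpha\to\infty$.

**(c)** For every polynomial $n$, every efficient $(O(1),o(1/n))$-DP diffusion learner has $\mathbb E\rho(D)=o(1)$.

*Proof.* See Appendix B, which adapts the argument of Dwork et al. (2009).

These records have no small coordinates, so the separation does not depend on hiding information in low-order bits. It also locates the threshold in Property 3. At a sample size $n$ sufficient for non-private denoising, a private generator with total variation error $o(1/n)$ removes the gap, while error $\omega(1/n)$ need not.

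### 4.2 Necessity of Public-Key Encryption

**Definition 3 (Intrinsic gap).** A task has an *intrinsic gap* if there are constants $a<b$ and an inverse polynomial $\gamma$ such that:

1. Some polynomial-time generator learner has $\mathbb E\Delta(G,P)=o(\gamma)$, and every efficient attack that reads $G$ has advantage at most $a$ for large $\kappa$.
2. Some polynomial-time diffusion learner has expected loss $r=r(\kappa)$.
3. Every efficient diffusion learner admits an efficient attack with advantage at least $b$ at all large $\kappa$ at which its expected loss is at most $r+\gamma$.

If $T$ is an efficient map from generators to denoisers, an attack on $T(G)$ is an attack on $G$. An intrinsic gap therefore forces $T(G)$ to have expected loss above $r+\gamma$. This consequence alone yields PKE.

**Theorem 3.** Let $\gamma$ be an inverse polynomial. Suppose a task has a polynomial-time generator learner with $\mathbb E\Delta(G,P)=o(\gamma)$ and a polynomial-time diffusion learner with expected loss $r$. Suppose also that every efficient map $T$ from generators to denoisers satisfies
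$$\mathbb E R_P(T(G))\ge r+\gamma\qquad\text{for all large }\kappa.$$
Then PKE exists.

*Proof.* See Appendix C.

In the resulting scheme, generators form the public key and denoisers form the secret key. The proof follows the one-way key agreement approach of Holenstein and Renner (2005). It is close in spirit to the dichotomy of Haitner et al. (2020), who derive infinitely-often key agreement from constant computational correlation against uniform adversaries.

**Corollary 1.** The following are equivalent:

1. PKE exists.
2. The conclusions of Theorem 1 hold for all admissible $\varepsilon,c,p,q$.
3. Some task has an intrinsic gap.

*Proof.* Theorem 1 gives $1\Rightarrow2$, and Theorem 3 gives $3\Rightarrow1$. For $2\Rightarrow3$, take a rational constant $0<\gamma\le R_0/2$. Since $r=o(1)$, expected loss at most $r+\gamma$ implies $\mathbb E\rho(D)\ge1/2-o(1)$. Definition 3 then holds with $a=(q-p)/4$ and $b=(q-p)/3$. ∎

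## 5 Conclusion

The model type alone can determine whether a private generative model leaks almost nothing or almost all that its budget allows. This confirms, as a statement about all efficient training algorithms on suitable tasks, the possibility raised by Sebag et al. (2025).

The converse limits the arguments that can establish such a gap. No purely statistical argument, including one based on stability, can separate an accurate generator from all diffusion learners. For a gap observed in practice, our results suggest first trying to distill the private generator into a denoiser. Whether natural data has the computational structure needed to defeat this remedy remains open.

## Appendix A: Proofs of Properties 1–3

**Property 1.** Fix $P$, the index of the candidate, the other training records and the attack's coins. Let $x,x'\sim P$ be independent, and let $o$ be the model trained with $x$. Let $q_o$ and $p_o$ be the probabilities, given $o$, that the attack accepts $x$ and $x'$ respectively. Note that $x'$ is independent of $(x,o)$.

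For any set $E$ of models, apply DP to the event that $o\in E$, $x$ is accepted and $x'$ is rejected. Exchanging the names of $x$ and $x'$ on the right-hand side gives
$$\mathbb E\big[\mathbf 1_E\,q_o(1-p_o)\big]\le e^\varepsilon\,\mathbb E\big[\mathbf 1_E\,p_o(1-q_o)\big]+\delta.$$
We have
$$q(1-p)-e^\varepsilon p(1-q)=\big(q-\varphi_\varepsilon(p)\big)(1-p+e^\varepsilon p),$$
and the last factor is at least $1$. Taking $E=\{q_o>\varphi_\varepsilon(p_o)\}$ yields $\mathbb Eq_o\le\mathbb E\varphi_\varepsilon(p_o)+\delta$. Since $\varphi_\varepsilon$ is concave, averaging proves the first claim. The function $\varphi_\varepsilon(p)-p$ has maximum $\tanh(\varepsilon/4)$, attained at $p=1/(1+e^{\varepsilon/2})$. ∎

**Property 2.** The function $d^{-1}\|D(y,\sigma)-x\|^2$ lies in $[0,4]$ and is $4$-Lipschitz in $x$. The laws of $x+\sigma Z$ and $x'+\sigma Z$ are within $\|x-x'\|/(2\sigma_{\min})$ in total variation. The expected losses at $x$ and $x'$ thus differ by at most $C_0\min\{1,\|x-x'\|\}$. Average over a coupling. ∎

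**Property 3.** For the first claim, apply Property 2 to the Bayes denoisers of $G$ and of $P$. For the second, use $\mathrm{TV}(G^n,P^n)\le n\,\mathrm{TV}(G,P)$ and $R_P\in[0,4]$. ∎

## Appendix B: Proof of Theorem 2

Use the three blocks of Section 3.3, with header $(pk,\mathrm{Enc}(pk,s))$ under the tracing scheme. Each record draws a uniform identity $u\in\{0,1\}^\kappa$. With probability $\alpha$, its hint holds $(u,sk_u)$ written in $\pm1$. Otherwise its hint is zero.

Then $\mathrm{TV}(G_{pk},P)\le\alpha$, and the proof of Lemma 2 gives (a). If $n\alpha\to\infty$, the sample contains a key with probability $1-o(1)$, and the denoiser of Lemma 3 gives (b).

For (c), suppose that $\mathbb E\rho(D)\ge2b$ for a constant $b>0$ and infinitely many $\kappa$. For these $\kappa$, we have $\rho(D)\ge b$ with probability at least $b$.

Let $v_0(s)$ and $v_1(s)$ be the texture errors of $D$ on records with seed $s$ and zero hint, when the header encrypts $s$ and $0^\kappa$ respectively. If $\rho(D)\ge b$, Property 2 gives $\mathbb E_sv_0(s)\le(1-b)R_0+o(1)$. The argument for Claim 2 in Lemma 4 gives $\mathbb E_sv_1(s)\ge R_0-o(1)$, except with negligible probability.

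Since errors lie in $[0,4]$, a constant fraction of seeds then satisfy $v_1(s)-v_0(s)\ge bR_0/2$. Sampling $\kappa$ seeds and estimating their differences finds one with difference at least $bR_0/4$.

For this seed, consider the circuit that places a given ciphertext in the header next to $\mathrm{PRG}(s)$, adds noise, applies $D$, and accepts with probability one quarter of the texture error. It distinguishes encryptions of $s$ and $0^\kappa$ with advantage at least $bR_0/16$. It was built efficiently from $pk$ and at most $n$ keys. The tracer therefore outputs a training identity with overall probability at least $b-o(1)$.

Hence, for some index $i$, it outputs $u_i$ with probability at least $(b-o(1))/n$. If record $i$ is replaced by a fresh record, the output is independent of $u_i$, and this probability is at most $2^{-\kappa}$. Given the public and tracing keys, the whole procedure is a post-processing of $D$. So DP requires
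$$(b-o(1))/n\le e^\varepsilon2^{-\kappa}+\delta,$$
which fails for $\varepsilon=O(1)$ and $\delta=o(1/n)$. ∎

## Appendix C: Proof of Theorem 3

Symbols introduced in this appendix are local to it, and entropies are in bits.

We need source coding with side information at an inverse-polynomial distance from the optimal rate. This comes from polarization (Arıkan 2010; Hassani, Alishahi, and Urbanke 2014; Guruswami and Xia 2015). We include the argument because our source depends on $\kappa$ and is available only through samples.

**Lemma 5 (Reconciliation).** Let $(A,V)$ be polynomial-time samplable, where $A$ is a bit and $V$ takes polynomially many values. Let $H=H(A\mid V)$, and let $\eta$ be an inverse polynomial. There are a polynomially bounded $k\ge\kappa/\eta^2$ and a polynomial-time setup that, except with negligible probability, outputs circuits $\mathrm{Syn}$ and $\mathrm{Rec}$ such that:

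* $\mathrm{Syn}$ maps $k$ bits to a fixed number of bits, at most $k(H+\eta)$.
* For $k$ independent copies $(\mathbf A,\mathbf V)$, we have $\mathrm{Rec}(\mathrm{Syn}(\mathbf A),\mathbf V)=\mathbf A$ except with negligible probability.

*Proof.* For any bit with side information, put $z=2\sqrt{\Pr[A=0\mid V]\Pr[A=1\mid V]}$ and $Z=\mathbb Ez$. The optimal prediction error is at most $Z/2$, and $H(A\mid V)\ge\mathbb Ez^2\ge Z^2$.

Arıkan's transform replaces two independent copies by $A_1\oplus A_2$ given $(V_1,V_2)$, and $A_2$ given $(A_1\oplus A_2,V_1,V_2)$. It preserves total conditional entropy. Direct calculation gives the new parameters
$$Z^-=\mathbb E\sqrt{z_1^2+z_2^2-z_1^2z_2^2},\qquad Z^+=Z^2.$$
The square root is convex in each variable and is at most $z_1+z_2-z_1z_2$. Hence $Z\sqrt{2-Z^2}\le Z^-\le Z(2-Z)$. The lower bound implies $1-Z^-\le(1-Z)(1-Z^2)$. With $g(Z)=\sqrt{Z(1-Z)}$, we obtain
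$$g(Z^+)+g(Z^-)\le g(Z)\Big(\sqrt{Z(1+Z)}+\sqrt{(2-Z)(1-Z^2)}\Big).$$
The bracket equals $\sqrt2$ at both endpoints. On $(0,1)$, it is at most $\sqrt{2(2-Z^2+Z^3)}<2$. By compactness, each level of the transform multiplies the average of $g$ by at most an absolute constant less than $1$.

Put $\zeta=(\eta/\kappa)^2$. After $O(\log(1/\zeta))$ levels, we have an invertible linear image $(B_1,\dots,B_L)$ of $L=\mathrm{poly}(\kappa)$ source bits. The parameters $Z_i$ of $B_i$ given $(B_{<i},V_1,\dots,V_L)$ satisfy $L^{-1}\sum_ig(Z_i)\le\zeta^2$. At most a $\zeta$ fraction of them lie in $[\zeta,1-\zeta]$. By conservation of entropy, at most an $H+2\zeta$ fraction exceed $1-\zeta$. Every other index has prediction error at most $\zeta/2$.

The setup estimates the law of $(A,V)$ within total variation $\zeta/(4L)$. The optimal predictors for the estimated law are computable in polynomial time by Arıkan's recursion. Their true errors exceed the optimum by at most $\zeta/2$. The setup estimates these errors within $\zeta$, and calls an index *good* if its estimate is at most $2\zeta$. Good indices have error at most $3\zeta$, and at most an $H+3\zeta$ fraction of indices are not good.

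Take $b=2^e-1$ independent blocks, with $e$ minimal such that $b\ge\kappa/\zeta^2$, and put $k=bL$. For each $i$, consider the column formed by the bits $B_i$ of all blocks. If $i$ is not good, send the column. If $i$ is good, send its syndrome under a binary BCH code that corrects $\lceil4\zeta b\rceil$ errors in polynomial time. This syndrome has at most $e\lceil4\zeta b\rceil$ bits. The total length is at most $k(H+3\zeta+5\zeta e)\le k(H+\eta)$.

The receiver recovers the columns in order, predicting and then correcting each good one. Predictions made from the true earlier columns err independently across blocks. By Hoeffding's inequality, the probability that some good column has more than $4\zeta b$ errors is at most $L\exp(-2\kappa)$. ∎

**Step 1: a prediction advantage.** Draw $P$ and $S$, and run both learners to obtain $G$ and $D$. Draw $X\sim G$, $\sigma\sim\pi$, a noisy observation $Y\sim\mathcal N(X,\sigma^2I)$ and a uniform coordinate $i$. Put
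$$W=(G,Y,\sigma,i),\qquad U=X_i.$$
Let $V$ be $D(Y,\sigma)_i$, rounded to a grid of mesh $\gamma/64$ in $[-1,1]$. By Property 2, $\mathbb E(U-V)^2\le r+\gamma/16+o(\gamma)$.

Any polynomial-size circuit $h(W)\in[-1,1]$ defines, coordinate by coordinate, an efficient map from generators to denoisers. The hypothesis and Property 2 therefore give, for large $\kappa$,
$$\mathbb E(U-h(W))^2\ge\mathbb E(U-V)^2+\gamma/2.\tag{1}$$

Put $\theta=\gamma/4$ and $\eta=\gamma^3/640$. Given all the preceding variables, draw $A\in\{\pm1\}$ with mean $\theta U$. Let $H=H(A\mid V)$. We identify signs with bits when hashing or coding.

**Step 2: the encryption scheme.** Key generation runs the setup of Lemma 5 for $(A,V)$ and $\eta$. It then draws $k$ independent pairs $(G_j,D_j)$, each with its own $P$ and $S$. The public key consists of $\mathrm{Syn}$ and the $G_j$. The secret key consists of $\mathrm{Rec}$ and the $D_j$.

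To encrypt a bit $x$, sample $(W_j,A_j)$ from each $G_j$ as in Step 1. Draw a uniform $u\in\{0,1\}^k$ and send
$$\big(W_1,\dots,W_k,\ \ \mathrm{Syn}(\mathbf A),\ \ u,\ \ x\oplus\langle u,\mathbf A\rangle\big).$$
The receiver computes $\mathbf V$ with the denoisers, recovers $\mathbf A$ and removes the mask. The error probability is negligible.

**Step 3: simulating the hidden bit.** We use the boosting argument of Trevisan, Tulsiani, and Vadhan (2009). Fix a polynomial size bound $s$ and a dyadic inverse polynomial $\nu\le\gamma/8$. Let $\mathcal C$ consist of the size-$s$ circuits $\psi(W)\in\{-1,0,1\}$ and their negatives.

Start with $h=0$. While some $\psi\in\mathcal C\cup\{-h\}$ satisfies $\mathbb E[(U-h)\psi]>\nu$, replace $h$ by $h+\nu\psi$, clipped to $[-1,1]$. Each step lowers $\mathbb E(U-h)^2$ by at least $\nu^2$. The process ends within $\nu^{-2}$ steps, with a polynomial-size circuit $h$ such that
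$$|\mathbb E[(U-h)\psi]|\le\nu\quad\text{for all }\psi\in\mathcal C,\qquad \mathbb E[(U-h)h]\ge-\nu.\tag{2}$$
Let $J=\mathbb EU^2-\mathbb E(U-V)^2$. By (1) and (2),
$$\mathbb Eh^2=\mathbb EU^2-\mathbb E(U-h)^2-2\,\mathbb E[(U-h)h]\le J-\gamma/4.$$
On the other hand, $\mathbb E\big[\mathbb E[U\mid V]^2\big]\ge J$, because the conditional mean minimizes squared error.

By its power series, the entropy of a sign with mean $y$ lies between $1-c_0y^2-y^4$ and $1-c_0y^2$, where $c_0=1/(2\ln2)$. In particular, $H\le1-c_0\theta^2J$. Let $A^*$ be a sign with mean $\theta h(W)$ given $W$. Then
$$H(A^*\mid W)-H\ \ge\ c_0\theta^2\gamma/4-\theta^4\ \ge\ \gamma^3/160=4\eta.\tag{3}$$

**Step 4: security.** Suppose an efficient adversary distinguishes encryptions of $0$ and $1$ with inverse-polynomial advantage $a$ for infinitely many $\kappa$. At negligible cost in advantage, fix a successful outcome of the setup in Lemma 5. Apply Step 3 with $\nu\le\min\{\gamma/8,\,a/(4k)\}$ and the size bound $s$ specified next.

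Replace the pairs $(W_j,A_j)$ by independent copies of $(W,A^*)$, one at a time. At each replacement, fix the message, $u$, the adversary's coins and all other pairs. The adversary's decision becomes a Boolean circuit $\Phi(W_j,A_j)$, whose size is bounded by a polynomial that does not depend on $h$. Choose $s$ so that
$$\psi(W)=\Phi(W,1)-\Phi(W,-1)$$
always belongs to $\mathcal C$. By (2), one replacement changes the acceptance probability by $\frac\theta2|\mathbb E[(U-h)\psi]|\le\nu$. After all replacements, for both messages, the adversary retains advantage at least $a/2-\mathrm{negl}$.

In the resulting experiment, $\Pr[\mathbf A^*\mid\mathbf W]$ is a product of $k$ independent factors in $[3/8,5/8]$. By (3), Hoeffding's inequality and $k\ge\kappa/\eta^2$, this product is at most $2^{-k(H+3\eta)}$ except with negligible probability. On the exceptional event, replace $\mathbf A^*$ by a uniform string. Its min-entropy given $\mathbf W$ is then at least $k(H+3\eta)-1$.

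We use two facts from Dodis et al. (2008). Revealing $\ell$ bits lowers average conditional min-entropy by at most $\ell$. If a string has average conditional min-entropy $\ell'$, its inner product with a public uniform vector is within $2^{-\ell'/2}$ of an independent uniform bit.

After $\mathrm{Syn}(\mathbf A^*)$ is revealed, at least $2k\eta-1\ge\kappa$ bits of min-entropy remain. The mask is therefore uniform up to negligible distance, and the adversary's advantage is negligible. This contradiction proves the theorem. ∎

## Appendix D: Training the Generator with DP-SGD

Assume that identity-based encryption exists. In Section 3.3, let $sk_{g,i}$ be the key of the identity $(g,i)$, and let $pk\in\{\pm1\}^w$ be the master public key. The length $w$ does not depend on $M$ or $C$. All proofs carry over, since the reduction in Lemma 4 fixes its target identity in advance and can request every other key. Choose $M\ge\kappa\sqrt w$.

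Let the generator have a parameter $\vartheta\in[-1,1]^w$. It runs $G_{\mathrm{sign}(\vartheta)}$ and writes $\vartheta$ in the public-key field. Let the discriminator be the inner product of a parameter $\psi\in\mathbb R^w$ with one copy of that field. The objective is the discriminator's mean on real records minus its mean on generated records.

Start from $\psi=\vartheta=0$. Take one full-batch DP-SGD ascent step on the discriminator, with step size $1$, clipping norm $\sqrt w$ and noise multiplier $\sqrt\kappa$. By the Gaussian mechanism, this step is $(o(1),\mathrm{negl})$-DP. It gives
$$\psi=pk+\mathcal N\big(0,(\kappa w/n^2)I\big),\qquad \kappa w/n^2\le1/\kappa.$$
Except with probability $2we^{-\kappa/8}$, every coordinate of the noise is smaller than $1/2$ in absolute value. One projected descent step of size $2$ on the generator then gives $\vartheta=\mathrm{clip}(2\psi)=pk$. The trained generator is exactly $G_{pk}$, so Theorem 1(a) holds for this DP-GAN.
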